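\documentclass{siamltex}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newcommand{\e}{{\rm e}}
\renewcommand{\d}{{\rm d}}
\newcommand{\Err}{{\mathcal E}}
\newcommand{\Elin}{{\mathcal E}_{\rm lin}}
\newcommand{\Eid}{{\mathcal E}_{\rm ideal}}

\title{The best linear evidence accumulator in a slowly changing environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An ideal observer in a changing environment discounts evidence nonlinearly, yet a well-tuned leaky integrator is almost as accurate. How much accuracy is lost by linearity itself, and how should a linear observer weight the past? We answer both questions for two states that switch at equal rates and are observed in Gaussian white noise, in the limit where the information $m$ gained per environmental epoch is large. We find the smallest error probability over all linear filters, with any threshold, to within $o(m^{-3/2})$. It exceeds that of the ideal observer by $(c_1+o(1))\sqrt{2\ln m}/m$, where $c_1\approx0.704$ is an explicit integral. A discounting function that attains this error is obtained by a quadrature. It is flat up to lags of about $\ln m$, decays like the reciprocal of the lag up to a logarithmic factor, and is cut off at lags of order $\sqrt m$ at the rate of the Kalman--Bucy filter. Every linear observer sufficiently close to optimal has this shape on these scales, in a mean square sense. Thus nearly hyperbolic forgetting can be optimal in an environment with a single switching rate. The same constant $c_1$ governs the error for unequal rates and for any fixed number of equidistant alternatives.
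\end{abstract}

\section{Introduction}

An animal deciding whether a food patch is still productive must weigh its last few visits against many earlier ones. A simple strategy is to give each observation a weight that depends only on its age, and to act on the weighted sum. Every stable linear neural network with a linear readout computes such a sum, and experimenters routinely estimate the weights from choice data. It is therefore natural to ask which weights give the most correct decisions.

The ideal observer does not use a weighted sum. When the environment switches between two states, its log-likelihood ratio obeys a nonlinear stochastic differential equation (SDE)~\cite{wonham65,vkj16,glaze15}. Veliz-Cuba, Kilpatrick, and Josi\'c~\cite{vkj16} showed that, for equal switching rates and Gaussian observations, this SDE depends on one parameter: the information $m$ gained over an average epoch. They also found numerically that a linear model with a tuned leak comes close to the ideal accuracy, and implemented this model with two neural populations. Later studies confirmed the observation~\cite{barendregt19,radillo19}, and leaky integration describes the choices of rats in a related task~\cite{piet18}. These studies optimize the leak, but take the exponential form of the discounting as given.

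More is known when switches are rare. The error probability of the ideal observer is then asymptotic to $(\ln m)/m$, and simple nonlinear filters attain this rate~\cite{kl92,kz96}. Weighted moving averages have long been used to detect a single change~\cite{lai73}, where exponential weights are known to be inefficient~\cite{sw93}. The work closest to ours is by Pambukyan and Nersisyan~\cite{pn26}, who consider recurrent switching in discrete time. For Gaussian noise they show that uniform windows lose a factor of $2$ in error probability, and that exponential weights with memory at most of the order of an epoch lose a factor of $2\ln2$. They also show that the factor can be removed by placing half of the weight on a recent block of observations and spreading the rest over a longer block. Their bound for this rule has a relative excess of order $(\ln m)^{-1/4}$.

Linearity therefore costs nothing at leading order. This leaves open whether it has a cost at all. It also says little about the discounting function, since half of the weight can be spread in many different ways without changing the leading term. To our knowledge, the optimization over all linear observers has not been carried out beyond leading order.

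Here we carry it out for the continuum model of~\cite{vkj16} with two states and equal switching rates, as $m\to\infty$. We allow weights of either sign, unlimited memory, and any threshold. The least possible relative excess error is of order $(\ln m)^{-1/2}$, and we find its coefficient. Our formula also contains all further logarithmic corrections and the first algebraic one. This precision allows us to identify the discounting function over a range of lags that grows like a power of $m$, and over most of this range it is nearly hyperbolic. We then extend the first three terms of the error expansion to unequal rates and equidistant alternatives. All proofs are given in the Appendix.

\section{Ideal and linear observers}\label{S:model}

The state of the environment, $H(t)\in\{-1,1\}$, is a stationary telegraph process. We measure time so that the observer gains one unit of information per unit time. The switching rate is then $\epsilon=1/m$, and the evidence is
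\begin{equation}\label{E:obs}
\d X=\frac{H(t)}{\sqrt2}\,\d t+\d W_t,
\end{equation}
where $W$ is a Wiener process independent of $H$. We use the interrogation protocol in steady state: The observer sees all evidence up to time $0$, and then reports a guess of $H(0)$. Throughout,
\[
\epsilon=1/m,\qquad L=\ln m,
\]
limits are taken as $m\to\infty$, and $\phi$ and $\Phi$ are the standard normal density and distribution function.

The ideal observer reports the sign of the log-likelihood ratio $y$, where
\begin{equation}\label{E:ideal}
\d y=\sqrt2\,\d X-2\epsilon\sinh(y)\,\d t .
\end{equation}
In the time $\tau=\epsilon t$ this is the one-parameter SDE of~\cite{vkj16}. Its error probability follows from a classical calculation (See Appendix~\ref{A:ideal}), and satisfies
\begin{equation}\label{E:idealerr}
m\,\Eid=L+1-\gamma+o(1),
\end{equation}
where $\gamma$ is Euler's constant.

A \emph{linear observer} reports the sign of
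\begin{equation}\label{E:score}
S=b+\int_{-\infty}^0k(-t)\,\d X(t),
\end{equation}
where $b\in\mathbb R$ is a bias and $k\in L^1(0,\infty)\cap L^2(0,\infty)$ is a kernel. The value $k(u)$ is the weight given to evidence at lag $u$. A leaky integrator has $k(u)\propto\e^{-\lambda u}$. More generally, Eq.~\eqref{E:score} includes every stable linear rate network with a linear readout, whatever its size and connectivity.

The zero kernel gives chance performance, and any other can be rescaled, together with $b$, so that $\|k\|_2=1$. We use this normalization. Given the path of $H$, the score $S$ is then Gaussian with unit variance, and the error probability is
\begin{equation}\label{E:err}
\Err(b,k)={\rm E}\,\Phi\left(-H(0)\left[b+\frac1{\sqrt2}\int_0^\infty k(u)H(-u)\,\d u\right]\right).
\end{equation}
Our goal is to find $\Elin=\inf_{b,k}\Err(b,k)$, and the kernels that approach it. Both $b$ and $k$ may depend on $m$.

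The corresponding problem for mean square error is solved by the Kalman--Bucy filter~\cite{ls01}. For Eq.~\eqref{E:obs} this filter is a leaky integrator with leak
\begin{equation}\label{E:kalman}
\lambda_{\rm KB}=\sqrt{2\epsilon+4\epsilon^2}\sim\sqrt{2/m}.
\end{equation}

\section{The best linear observer for two alternatives}

We start with an informal argument that motivates the definitions. Suppose that after a long epoch the mean score lies $z$ standard deviations on the correct side of zero. Noise then causes errors with probability $\Phi(-z)$. A time $u$ after the next switch, the error probability is $\Phi(v(u))$, where $v(u)=z-\sqrt2\int_0^uk$. If switches are well separated, we expect
\[
m\,\Err\approx m\Phi(-z)+\int\Phi(v(u))\,\d u,\qquad\text{with}\quad\int v'(u)^2\,\d u=2 .
\]
This is the variational problem for an interface in the potential $\Phi$, and it can be treated as in the theory of phase transitions~\cite{mm77}. By the Cauchy--Schwarz inequality, a profile that descends from $z$ to $-\infty$ has $\int\Phi(v)\,\d u\ge G(z)^2/2$, where
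\[
G(x)=\int_{-\infty}^x\sqrt{\Phi(t)}\,\d t,
\]
with equality when $v'\propto-\sqrt{\Phi(v)}$.

This profile has such a long tail that consecutive switches interact. An observer who has not fully absorbed one switch reacts faster to the next. We will show that the effect is to subtract from $\Phi$ its tangent line at $-z$.

\subsection{The smallest error probability}
For large $m$, define $z>0$ and $g$ by
\begin{equation}\label{E:z}
m\,\phi(z)=G(z)=g .
\end{equation}
The root is unique, since $\phi$ decreases and $G$ increases on $[0,\infty)$. Set
\begin{equation}\label{E:U}
U(x)=\int_{-\infty}^x\big(\phi(t)-\phi(z)\big)_+\d t,\qquad P(x)=\int_{-\infty}^x\sqrt{U(t)}\,\d t,\qquad p=P(z).
\end{equation}
Thus $U$ is nondecreasing, vanishes for $x\le-z$, is constant for $x\ge z$, and
\begin{equation}\label{E:tangent}
U(x)=\Phi(x)-\Phi(-z)-\phi(z)(x+z),\qquad|x|\le z .
\end{equation}
The function
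\[
\theta(x)=\frac p2\int_x^z\frac{\d t}{\sqrt{U(t)}}
\]
maps $(-z,z]$ onto $[0,\infty)$, because $U$ vanishes quadratically at $-z$. Let $v_*$ be its inverse, and define
\begin{equation}\label{E:kstar}
k_*(u)=-\frac{v_*'(u)}{\sqrt2}=\frac{\sqrt2}{p}\sqrt{U(v_*(u))}.
\end{equation}
This kernel is positive and decreasing. Changing variables from $u$ to $v_*$ shows that $\|k_*\|_2=1$ and $\int_0^\infty k_*=\sqrt2\,z$.

We also need the function $Q(\xi)=\e^\xi-1-\xi$ for $\xi\ge0$, extended by zero to $\xi<0$, and two constants,
\begin{align*}
c_1&=\int_0^\infty\left(\sqrt{\Phi(x)}+\sqrt{\Phi(-x)}-1\right)\d x\approx0.704,\\
c_2&=\int_{-\infty}^\infty\left(\e^{\xi/2}-\sqrt{Q(\xi)}\right)\d\xi\approx5.5 .
\end{align*}

\begin{theorem}\label{T:main}
For the model of Section~\ref{S:model}, as $m\to\infty$,
\begin{equation}\label{E:main}
m\,\Elin=m\Phi(-z)+\frac{g^2}2-\frac{c_2+o(1)}{\sqrt m},
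\end{equation}
and $\Err(0,k_*)=\Elin+o(m^{-3/2})$. In particular,
\begin{equation}\label{E:expansion}
m\,\Elin=L+c_1\sqrt{2L}-\frac12\ln(4\pi L)+1+\frac{c_1^2}2+o(1).
\end{equation}
\end{theorem}

The proof is in Appendices~\ref{A:upper} and~\ref{A:lower}. Comparing Eqs.~\eqref{E:idealerr} and~\eqref{E:expansion}, we obtain
\[
\frac{\Elin}{\Eid}=1+(c_1+o(1))\sqrt{\frac2{\ln m}} .
\]
The quantity $m\Err$ is the mean time spent in error per switch. The best linear observer therefore loses an additional time of about $c_1\sqrt{2L}$ per switch, and no linear network of any size can avoid this loss. For comparison, $\sqrt{2L}$ is the standard deviation of the time that a process with the drift and noise of Eq.~\eqref{E:ideal}, but no leak, needs to travel a distance $L$.

\subsection{The discounting function}
The kernel $k_*$ behaves differently on three ranges of lags (See Appendix~\ref{A:shape}). Let $u_0=\theta(0)$ be the lag that divides its total weight in half.

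\begin{proposition}\label{P:shape}
As $m\to\infty$, the following hold.

{\rm (i) Plateau and shoulder.} We have $u_0=L+O(\sqrt L)$, and for each fixed $s\in\mathbb R$,
\[
\sqrt L\,k_*\big(u_0+s\sqrt{L/2}\big)\to\sqrt{\Phi(V)},\qquad\text{where}\quad s=\int_V^0\frac{\d x}{\sqrt{\Phi(x)}} .
\]
For fixed $\delta>0$, $\sqrt L\,k_*(u)\to1$ uniformly on $0\le u\le(1-\delta)L$.

{\rm (ii) Nearly hyperbolic tail.} If $u/L\to\infty$ and $u/\sqrt m\to0$, then
\begin{equation}\label{E:hyper}
k_*(u)\sim\frac1{u\sqrt{\ln(u^2/L)}} .
\end{equation}

{\rm (iii) Cutoff.} For each fixed $r>0$,
\[
\sqrt{mL}\;k_*(r\sqrt m)\to\chi(r):=\sqrt{Q(\xi)},\qquad\text{where}\quad r=\frac12\int_\xi^\infty\frac{\d t}{\sqrt{Q(t)}} .
\]
Moreover, $\chi(r)\sim1/r$ as $r\to0$, and $\chi(r)\,\e^{\sqrt2\,r}$ has a positive finite limit as $r\to\infty$.
\end{proposition}

The plateau tests for a recent switch, and the tail supplies an estimate of the preceding state against which this test is made. Although the tail contributes a vanishing fraction of the variance, it carries half of the weight.

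In terms of the lag, the exponential factor in (iii) is $\e^{-u\sqrt{2/m}}$. Its rate agrees to leading order with the Kalman--Bucy leak, Eq.~\eqref{E:kalman}. Linear observers designed for accuracy and for mean square error thus have the same memory horizon, although they weight the evidence within it very differently.

\subsection{All nearly optimal observers discount in the same way}
Theorem~\ref{T:main} alone does not exclude equally good kernels of a different shape. The next result does (See Appendix~\ref{A:stable}).

\begin{theorem}\label{T:stable}
Let $R=R(m)$ satisfy $1\le R=O(\sqrt m)$. Suppose that the linear observers $(b,k)=(b_m,k_m)$, with $\|k\|_2=1$, satisfy
\[
\Err(b,k)\le\Elin+o\left(\frac1{mR}\right).
\]
Then
\[
\sup_{1\le u\le R}\ \frac{\int_u^{2u}\big(k(t)-k_*(t)\big)^2\,\d t}{\int_u^{2u}k_*(t)^2\,\d t}\longrightarrow0 .
\]
\end{theorem}

The comparison is made separately on each octave of lags, so it remains informative where the kernel is small. The closer an observer is to optimal, the further into the past its kernel must follow $k_*$. An observer within $o(m^{-3/2})$ of the optimum does so up to any fixed multiple of $\sqrt m$, and hence displays all three regimes of Proposition~\ref{P:shape}. Neither positivity nor monotonicity of $k$ is assumed.

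\section{Multiple alternatives and unequal rates}\label{S:multi}

The constant $c_1$ is not special to the symmetric telegraph process. Let $H(t)$ be a stationary Markov chain on $\{1,\dots,N\}$ that jumps from $i$ to $j$ at rate $\epsilon q_{ij}$. The rates $q_{ij}$ are fixed and irreducible, with stationary distribution $(\pi_i)$. The evidence is $\d X=\mu_{H(t)}\d t+\d W_t$ in $\mathbb R^d$, where $W$ is a standard Wiener process.

We assume that the alternatives are \emph{equidistant}, and choose the unit of time so that $|\mu_i-\mu_j|=\sqrt2$ for $i\ne j$. This covers any two distinct alternatives. It also covers $N$ alternatives that each drive a separate channel with the same strength.

A linear observer now computes $N$ scores $S_j=b_j+\int_{-\infty}^0k_j(-t)\cdot\d X(t)$, with arbitrary $\mathbb R^d$-valued kernels $k_j\in L^1\cap L^2$. It reports the alternative with the largest score, breaking ties in a fixed order. We again write $\Elin$ for the infimum of the error probability, and $L=\ln(1/\epsilon)$.

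\begin{theorem}\label{T:multi}
Let $\nu=\epsilon\sum_{i\ne j}\pi_iq_{ij}$ be the mean rate of switches. For equidistant alternatives, as $\epsilon\to0$,
\[
\Elin=\nu\left(L+c_1\sqrt{2L}-\frac12\ln L+O(1)\right).
\]
This expansion is attained by averaging the evidence with weights proportional to $k_*$, for $m=1/\epsilon$, and reporting the nearest mean $\mu_j$.
\end{theorem}

The proof is in Appendix~\ref{A:multi}. The number of alternatives and the pattern of transitions thus change the time lost per switch only by a bounded amount.

\section{Discussion}

We have determined the cost of linear evidence accumulation in a slowly switching environment with two states. In relative terms the cost vanishes, as shown in discrete time in~\cite{pn26}, but it does so only like $(\ln m)^{-1/2}$. In absolute terms, the additional time spent in error after each switch grows without bound.

The optimal discounting function has a long tail. Kernels that decay more slowly than a single exponential have been measured in foraging monkeys~\cite{corrado05}, and slow forgetting is often explained by appealing to an environment with many timescales~\cite{anderson91,kording07}. Theorem~\ref{T:stable} shows that such an environment is not required. Here the environment is memoryless and its only rate is known. The nearly hyperbolic tail appears because a linear observer is scored on correct choices, and it is absent when the same observer is scored on squared error.

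Our conclusions have several limitations. They are asymptotic, and the regimes of Proposition~\ref{P:shape} separate only when $\sqrt m\gg\ln m$. Theorem~\ref{T:stable} detects the tail at lag $R$ through differences in error of order $1/(mR)$, so the incentive to learn the far tail may be weak. We have proved uniqueness of the shape only for two states with equal rates, and only up to lags of order $\sqrt m$. Finally, we used Gaussian noise throughout. It would be interesting to know how $c_1$ and the kernel change for the pulsatile evidence used in~\cite{piet18,radillo19}.

\appendix

\begin{center}{\bf APPENDIX}\end{center}

\noindent
We first recall the error of the ideal observer, and collect estimates on the potential $U$. We then derive the shape of $k_*$ and bound its error from above. The matching lower bound contains a nonnegative remainder, which we use to prove Theorem~\ref{T:stable}. We end with the case of multiple alternatives. Throughout, $m$ is large, and $C$ denotes positive constants that depend neither on $m$ nor on the observer.

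\section{Error of the ideal observer}\label{A:ideal}

This calculation is classical~\cite{wonham65,ls01}. The posterior mean of $H(t)$ is $\tanh(y/2)$. In terms of the innovation process $\overline W$, Eq.~\eqref{E:ideal} reads
\[
\d y=[\tanh(y/2)-a\sinh y]\,\d t+\sqrt2\,\d\overline W_t,\qquad a=2/m .
\]
The stationary density is proportional to $\cosh^2(y/2)\,\e^{-a\cosh y}$, and the error probability given $y$ is $1/(1+\e^{|y|})$. Hence
\[
\Eid=\frac{\int_0^\infty(1+\e^{-y})\e^{-a\cosh y}\d y}{2\int_0^\infty(1+\cosh y)\e^{-a\cosh y}\d y}
=\frac{{\rm K}_0(a)+{\rm K}_1(a)-\e^{-a}/a}{2\,({\rm K}_0(a)+{\rm K}_1(a))}.
\]
The modified Bessel functions satisfy ${\rm K}_0(a)=L-\gamma+o(1)$ and ${\rm K}_1(a)=1/a+o(1)$, which gives Eq.~\eqref{E:idealerr}.

\section{Estimates on the potential}\label{A:est}

We have $G(x)=x+c_1+O(\e^{-x^2/2})$ as $x\to\infty$. Eq.~\eqref{E:z} gives $z^2/2=L-\ln(g\sqrt{2\pi})$. Therefore $g\sim z\sim\sqrt{2L}$, then $z^2/2=L-\frac12\ln(4\pi L)+o(1)$, and finally
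\begin{equation}\label{E:g}
\frac{g^2}2=L+c_1\sqrt{2L}-\frac12\ln(4\pi L)+\frac{c_1^2}2+o(1).
\end{equation}

\begin{lemma}\label{L:est}
Write $x=-z+\xi/z$.

{\rm (a)} Locally uniformly in $\xi$, $m\Phi(x)\to\e^\xi$ and $mU(x)\to Q(\xi)$. For $0\le\xi\le z^2$,
\[
m\Phi(x)\ge\e^{\xi/2}/C,\qquad mU(x)\ge\xi^2\e^{\xi/4}/C,\qquad m\big(\Phi(x)-U(x)\big)\le C(1+\xi).
\]
On the whole real line, $0\le\Phi-U\le C\epsilon L$.

{\rm (b)} For $x\le0$, $G(x)\le\sqrt{\pi\Phi(x)}$ and $P(x)\le\sqrt{\pi U(x)}$.

{\rm (c)} For fixed $\xi_0>0$, $U'(x)/U(x)=O(z)$ uniformly in $\xi\ge\xi_0$.

{\rm (d)} $g(g-p)=(c_2+o(1))/\sqrt m$. In particular, $p\sim z$.
\end{lemma}

\begin{proof}
(a) Since $m\phi(x)=g\,\e^{\xi-\xi^2/2z^2}$, we have
\[
m\Phi(x)=\frac gz\int_{-\infty}^\xi\e^{t-t^2/2z^2}\d t,\qquad mU(x)=\frac gz\int_0^\xi\big(\e^{t-t^2/2z^2}-1\big)\d t,
\]
the latter for $0\le\xi\le2z^2$. This gives the limits. The two lower bounds follow from $t-t^2/2z^2\ge t/2$ on $[0,z^2]$. By Eq.~\eqref{E:tangent}, $m(\Phi-U)=m\Phi(-z)+g\xi/z$ for $|x|\le z$. Finally, $\Phi-U$ increases from $0$ to $2\Phi(-z)+2z\phi(z)=O(\epsilon L)$.

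(b) For $x\le0\le t$ we have $\phi(x-t)\le\e^{-t^2/2}\phi(x)$. The same inequality follows for $(\phi-\phi(z))_+$, and by integration for $\Phi$ and $U$. Take square roots and use $\int_0^\infty\e^{-t^2/4}\d t=\sqrt\pi$.

(c) On $(-z,z)$, $\ln(\phi-\phi(z))$ is an increasing concave function of the concave function $\ln\phi$. Thus $U'$ is log-concave, and so is its integral $U$. Hence $U'/U$ is nonincreasing on $(-z,\infty)$. At $\xi=\xi_0$ it is asymptotic to $zQ'(\xi_0)/Q(\xi_0)$.

(d) We have $g-p=\int_{-\infty}^z(\sqrt\Phi-\sqrt U)\,\d x$, and the interval $[0,z]$ contributes $O(\epsilon Lz)$. Therefore
\[
\sqrt m\,g(g-p)=\frac gz\int_{-\infty}^{z^2}\big(\sqrt{m\Phi}-\sqrt{mU}\big)\,\d\xi+o(1).
\]
For $\xi\le0$ the integrand is at most $C\e^{\xi/2}$. For $0\le\xi\le z^2$ it is at most $m(\Phi-U)/\sqrt{m\Phi}\le C(1+\xi)\e^{-\xi/4}$. Dominated convergence completes the proof.
\end{proof}

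\section{Shape of the kernel}\label{A:shape}

We prove Proposition~\ref{P:shape}. By Lemma~\ref{L:est}(a), $u_0=\frac p2(z+O(1))=L+O(\sqrt L)$. We also have
\begin{equation}\label{E:lag}
\frac2p(u-u_0)=\int_{v_*(u)}^0\frac{\d x}{\sqrt{U(x)}} .
\end{equation}
Since $p\sim\sqrt{2L}$ and $U\to\Phi$ uniformly, $v_*(u_0+s\sqrt{L/2})\to V$. Eq.~\eqref{E:kstar} now gives the first limit in (i). This limit tends to $1$ as $s\to-\infty$. As $k_*$ is decreasing and at most $\sqrt2/p$, the statement about the plateau follows.

We next prove (iii). For fixed $\xi>0$, Lemma~\ref{L:est}(a) and dominated convergence give
\begin{equation}\label{E:outer}
\frac{\theta(-z+\xi/z)}{\sqrt m}=\frac{u_0}{\sqrt m}+\frac p{2z}\int_\xi^{z^2}\frac{\d t}{\sqrt{mU(-z+t/z)}}\ \to\ \frac12\int_\xi^\infty\frac{\d t}{\sqrt{Q(t)}} .
\end{equation}
The limit is a continuous decreasing bijection of $(0,\infty)$, so $z\,(v_*(r\sqrt m)+z)$ converges to the value $\xi$ in (iii). Eq.~\eqref{E:kstar} gives the limit $\chi(r)$. As $\xi\to\infty$, we have $r\sim\e^{-\xi/2}\sim1/\chi$. As $\xi\to0$, we have $\sqrt{Q(\xi)}=\xi/\sqrt2+O(\xi^2)$, so that $\sqrt2\,r+\ln\xi$ converges. This proves (iii).

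Finally, let $u/\sqrt m\to0$ and $v=v_*(u)$. By Eq.~\eqref{E:outer}, $z(v+z)\to\infty$. Lemma~\ref{L:est}(a) then shows that $U\sim\Phi$ uniformly on $[v,z]$. If also $u/L\to\infty$, then $s:=2(u-u_0)/p\sim2u/p\to\infty$, and Eq.~\eqref{E:lag} implies $v\to-\infty$. By l'H\^opital's rule and $\Phi(v)\sim\phi(v)/|v|$,
\[
s\sim\int_v^0\frac{\d x}{\sqrt{\Phi(x)}}\sim\frac2{|v|\sqrt{\Phi(v)}} .
\]
Taking logarithms gives $v^2\sim4\ln s$, and so $\sqrt{U(v)}\sim1/(s\sqrt{\ln s})$. Substituting in Eq.~\eqref{E:kstar}, and using $2\ln s\sim\ln(u^2/L)$, we obtain Eq.~\eqref{E:hyper}.

\section{Upper bound on the error}\label{A:upper}

Define
\begin{equation}\label{E:B}
B=m\Phi(-z)+\frac{g^2}2,\qquad B_*=B-g(g-p).
\end{equation}
By Lemma~\ref{L:est}(d), Eq.~\eqref{E:main} states that $m\Elin=B_*+o(m^{-1/2})$. Here we show that $m\Err(0,k_*)\le B_*+o(m^{-1/2})$.

Let $u_1<u_2<\cdots$ be the lags of the switches, which form a Poisson process of rate $\epsilon$. Set $w(u)=v_*(u)+z=\sqrt2\int_u^\infty k_*$. Given the switches, the mean of $H(0)S$ is the alternating series
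\[
z-w(u_1)+w(u_2)-w(u_3)+\cdots\ \ge\ -v_*(u_1)+D,\qquad D:=w(u_2)-w(u_3)\ge0 .
\]
Therefore
\begin{equation}\label{E:split}
\Err(0,k_*)\le{\rm E}\,\Phi(v_*(u_1))-{\rm E}\big[\Phi(v_*(u_1))-\Phi(v_*(u_1)-D)\big].
\end{equation}

The density of $u_1$ is at most $\epsilon$, and $\Phi(v_*)\ge\Phi(-z)$. By Eq.~\eqref{E:tangent} and $\phi(z)=\epsilon g$,
\begin{equation}\label{E:first}
{\rm E}\,\Phi(v_*(u_1))\le\Phi(-z)+\epsilon\int_0^\infty U(v_*)\,\d u+\epsilon^2g\int_0^\infty w\,\d u .
\end{equation}
These integrals are
\begin{equation}\label{E:ints}
\int_0^\infty U(v_*)\,\d u=\frac{p^2}2,\qquad g\int_0^\infty w\,\d u=(\kappa+o(1))\sqrt m,\qquad\kappa:=\frac12\int_0^\infty\frac{\xi\,\d\xi}{\sqrt{Q(\xi)}} .
\end{equation}
The first follows from the substitution $x=v_*(u)$. In the second, lags below $u_0$ contribute $O(L^2)$. For the remaining lags we substitute $\xi=zw(u)$, as in Eq.~\eqref{E:outer}, and use the domination $\xi/\sqrt{mU}\le C\e^{-\xi/8}$.

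We now show that the second expectation in Eq.~\eqref{E:split} offsets the last term of Eq.~\eqref{E:first}. Its integrand is nonnegative, so we may fix $A>1$ and restrict to the event
\[
|v_*(u_1)|\le A,\qquad A^{-1}\le zw(u_2)\le A,\qquad u_3>m^{3/4}.
\]
By Eq.~\eqref{E:outer}, the first two conditions define disjoint, correctly ordered intervals of lags below $m^{3/4}$, and the third gives $zw(u_3)\to0$ uniformly. On this event, $(u_1,u_2)$ has density $\epsilon^2\exp(-m^{-1/4})\sim\epsilon^2$, and the integrand is $(1+o(1))\phi(v_*(u_1))\,w(u_2)$ uniformly. The integrals over the two intervals are
\begin{align*}
\int\phi(v_*(u_1))\,\d u_1&=\frac p2\int_{-A}^A\frac{\phi(x)\,\d x}{\sqrt{U(x)}}\sim z\left(\sqrt{\Phi(A)}-\sqrt{\Phi(-A)}\right),\\
\int w(u_2)\,\d u_2&\sim\frac{\sqrt m}{2z}\int_{1/A}^A\frac{\xi\,\d\xi}{\sqrt{Q(\xi)}} .
\end{align*}
Letting $m\to\infty$ and then $A\to\infty$, we find that the expectation is at least $(\kappa-o(1))\epsilon^{3/2}$. Hence
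\begin{equation}\label{E:upper}
m\,\Err(0,k_*)\le m\Phi(-z)+\frac{p^2}2+o(m^{-1/2})=B_*+\frac{(g-p)^2}2+o(m^{-1/2}).
\end{equation}
Since $(g-p)^2=O(\epsilon)$, this is the required bound.

\section{Lower bound for all linear observers}\label{A:lower}

We use two horizons, $T_1=m^{2/5}$ and $T=m^{3/5}$. For a kernel $k$, write
\[
K(u)=\int_0^uk(t)\,\d t,\qquad J(x)=\int_0^{T_1}\Phi\big(x-\sqrt2K(u)\big)\,\d u .
\]
Thus $J(x)$ is the expected time in error, up to $T_1$, after a switch that finds the mean score at a distance $x$ from the threshold.

\begin{lemma}\label{L:delay}
There is $\eta=O(Lm^{-1/5})$, $\eta\geq0$, such that for every $k$ with $\|k\|_2\le1$ and every $x\in\mathbb R$,
\begin{align}
J(x)&\ge\frac{g^2}2+g\big(\min(x,2z)-z\big)-\eta,\label{E:delay}\\
\Phi(x)+\epsilon J(-x)-\epsilon B&\ge U(x)-\epsilon\eta .\label{E:pointwise}
\end{align}
\end{lemma}

\begin{proof}
The function $J$ is increasing, and the right side of Eq.~\eqref{E:delay} is negative for $x<0$ and is at most $CL$. We may therefore assume that $0\le x\le2z$ and $J(x)<T_1/2$.

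Let $f(u)=x-\sqrt2K(u)$, and let $f_0$ be its minimum on $[0,T_1]$. Then $\Phi(f_0)\le J(x)/T_1<1/2$, so $f_0<0$. Lemma~\ref{L:est}(b) and the Cauchy--Schwarz inequality give
\[
G(x)\le G(f_0)+\int_0^{T_1}\sqrt{\Phi(f)}\,|f'|\,\d u\le\sqrt{\pi J(x)/T_1}+\sqrt{2J(x)} .
\]
Hence $J(x)\ge G(x)^2/2-O(L/\sqrt{T_1})$. The function $G^2/2$ is convex, with value $g^2/2$ and slope $g\sqrt{\Phi(z)}=g(1+O(\epsilon))$ at $z$. This proves Eq.~\eqref{E:delay}.

By Eq.~\eqref{E:delay} and $\epsilon g=\phi(z)$, the left side of Eq.~\eqref{E:pointwise}, plus $\epsilon\eta$, is at least
\[
\Phi(x)-\Phi(-z)+\phi(z)\big(\min(-x,2z)-z\big).
\]
For $|x|\le z$ this equals $U(x)$. For $-2z\le x\le-z$ it is nonnegative, because $\Phi$ is convex on $(-\infty,0]$. For $x<-2z$ it is at least $z\phi(z)-\Phi(-z)\ge0$. For $x>z$ we use $J\ge0$ instead: The left side of Eq.~\eqref{E:pointwise} is at least $\Phi(z)-\Phi(-z)-\phi(z)g/2\ge U(z)=U(x)$.
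\end{proof}

Next, define $h(x)=m\Phi(-x)+gP(x)$, so that $B_*=h(z)-g^2/2$. The derivative $h'=g\sqrt U-m\phi$ increases on $[0,\infty)$, so $h$ is convex there. Since $U(z)=1-O(\epsilon L)$, we have $h'(z)=O(\epsilon Lz)$. For fixed $t$,
\[
h(z+t/z)-h(z)\to t+\e^{-t}-1,
\]
which is positive for $t\ne0$. The minimum of $h$ on $[0,\infty)$ therefore lies within $1/z$ of $z$. By convexity, for $\zeta\ge0$,
\begin{equation}\label{E:h}
h(\zeta)\ge h(z)-O(\epsilon L),\qquad\text{and}\qquad h(\zeta)\le h(z)+o(1)\ \Longrightarrow\ \zeta=z+o(1/z).
\end{equation}

\begin{proposition}\label{P:lower}
Let $\|k\|_2=1$ and $m\Err(b,k)\le2L$. There is a number $\zeta>0$ such that the functions
\[
v(u)=\zeta-\sqrt2K(u),\qquad\rho(u)=\frac g{\sqrt2}\,k(u)-\sqrt{U(v(u))}
\]
satisfy
\begin{equation}\label{E:lower}
\e^{\epsilon T}\big(m\Err(b,k)-B_*\big)\ge h(\zeta)-h(z)+\int_0^{T/2}\rho^2\,\d u-CL^2m^{-3/5}.
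\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: Fixing the distant past.} Condition on the path of $H$ up to time $-T$. There is such a history for which the conditional error probability is at most $\Err=\Err(b,k)$, and we fix one. The switches in $(-T,0)$ still form a Poisson process of rate $\epsilon$. Let $\zeta$ be the mean of $H(-T)S$ when there are none.

With no switch, the error probability is $\Phi(-\zeta)$. With one switch at lag $u$, the mean of $H(-T)S$ is $v(u)$ and the state is reversed, so the error probability is $\Phi(v(u))$. With two switches at lags $u'<u$, the mean is $v(u)+\sqrt2K(u')$ and the state is restored, so the error probability is $\Phi(-v(u)-\sqrt2K(u'))$. We keep the pairs with $u'\le T_1<u$, and discard all other paths with two or more switches. This yields
\[
\e^{\epsilon T}m\Err\ge m\Phi(-\zeta)+\int_0^T\Phi(v)\,\d u+\epsilon\int_{T_1}^TJ(-v)\,\d u .
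\]

\emph{Step 2: Replacing $\Phi$ by $U$.} Since $B=O(L)$ and $B-B_*=O(m^{-1/2})$,
\[
\e^{\epsilon T}B_*=B_*+\epsilon(T-T_1)B+O(Lm^{-3/5}).
\]
Subtract this from the previous inequality. Use $\Phi\ge U$ on $[0,T_1]$, and Eq.~\eqref{E:pointwise} on $[T_1,T]$. As $\epsilon T\eta=O(Lm^{-3/5})$, we obtain
\begin{equation}\label{E:reduced}
\e^{\epsilon T}(m\Err-B_*)\ge m\Phi(-\zeta)+\int_0^TU(v)\,\d u-B_*-CLm^{-3/5}.
\end{equation}
The assumption $m\Err\le2L$ now implies that $\zeta>0$, and that $I(u):=\int_u^TU(v(t))\,\d t\le CL$.

\emph{Step 3: Choosing an endpoint.} Let $\lambda=6L/T$. There is a lag $\bar u\in[T/2,T]$ with
\[
U(v(\bar u))\le\lambda I(\bar u)+m^{-2}.
\]
Otherwise $-I'>\lambda I+m^{-2}$ on this interval, which gives $I(T/2)\ge m^{-2}(m^3-1)/\lambda$ and contradicts $I\le CL$. Since $U(v(\bar u))\to0$ while $U(0)\to1/2$, we have $v(\bar u)<0$. By Lemma~\ref{L:est}(b),
\begin{equation}\label{E:end}
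gP(v(\bar u))\le g\sqrt{\pi\lambda I(\bar u)}+\frac{g\sqrt\pi}m\le I(\bar u)+\frac{\pi g^2\lambda}4+\frac{g\sqrt\pi}m\le I(\bar u)+CL^2m^{-3/5}.
\end{equation}

\emph{Step 4: Completing the square.} Since $v'=-\sqrt2\,k$, we have almost everywhere
\[
U(v)=\rho^2-\frac{g^2}2k^2-g\,\frac{\d}{\d u}P(v).
\]
Integrate over $[0,\bar u]$, add $I(\bar u)$, and use $\|k\|_2=1$ and Eq.~\eqref{E:end}. This gives
\[
\int_0^TU(v)\,\d u\ge\int_0^{T/2}\rho^2\,\d u-\frac{g^2}2+gP(\zeta)-CL^2m^{-3/5}.
\]
Substituting in Eq.~\eqref{E:reduced}, and using $B_*=h(z)-g^2/2$, proves Eq.~\eqref{E:lower}.
\end{proof}

We can now complete the proof of Theorem~\ref{T:main}. Eqs.~\eqref{E:h} and~\eqref{E:lower} give $m\Err(b,k)\ge B_*-CL^2m^{-3/5}$ whenever $m\Err(b,k)\le2L$. For all other observers this inequality is immediate, as $B_*\sim L$. Together with Eq.~\eqref{E:upper}, it proves Eq.~\eqref{E:main} and the statement about $k_*$. Eq.~\eqref{E:expansion} follows from Eq.~\eqref{E:g} and $m\Phi(-z)\to1$.

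\section{Uniqueness of the discounting function}\label{A:stable}

We prove Theorem~\ref{T:stable}. Since $R=O(\sqrt m)$, the hypothesis and Theorem~\ref{T:main} give $m\Err(b,k)-B_*=o(1/R)$. Proposition~\ref{P:lower} and Eq.~\eqref{E:h} then yield
\[
\zeta=z+o(1/z),\qquad\int_0^{2R}\rho^2\,\d u=o(1/R).
\]
Set $\rho_*=(g/p-1)\sqrt{U(v_*)}$. By Eq.~\eqref{E:ints}, $\int_0^\infty\rho_*^2\,\d u=(g-p)^2/2=o(1/R)$. The two profiles solve the same equation with different forcing terms,
\[
v'=-\frac2g\left(\sqrt{U(v)}+\rho\right),\qquad v_*'=-\frac2g\left(\sqrt{U(v_*)}+\rho_*\right).
\]
Because $U$ is nondecreasing, $\frac{\d}{\d u}|v-v_*|\le\frac2g|\rho-\rho_*|$ almost everywhere. By the Cauchy--Schwarz inequality,
\[
\sup_{[0,2R]}|v-v_*|\le|\zeta-z|+\frac2g\sqrt{2R}\,\|\rho-\rho_*\|_{L^2(0,2R)}=o(1/z).
\]

By Eq.~\eqref{E:outer}, there is a fixed $\xi_0>0$ such that $v_*\ge-z+2\xi_0/z$ on $[0,2R]$. Lemma~\ref{L:est}(c) therefore gives $U(v)=(1+o(1))U(v_*)$ uniformly on this interval. Hence
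\[
k-k_*=\frac{\sqrt2}g\left(\sqrt{U(v)}-\sqrt{U(v_*)}+\rho-\rho_*\right)=o(1)\,k_*+\frac{\sqrt2}g(\rho-\rho_*).
\]
The square of the last term has integral $o(1/(LR))$ over $[0,2R]$. It remains to show that $\int_u^{2u}k_*^2\ge1/(CLR)$ for $1\le u\le R$, where $C$ may now depend on $\xi_0$.

Let $1\le t\le2R$ and $x=v_*(t)$. If $x\le0$, then Lemma~\ref{L:est}(c) gives
\[
t=\theta(x)\ge\frac p{2z\sqrt{U(x+1/z)}}\ge\frac1{C\sqrt{U(x)}} .
\]
If $x>0$, then $U(x)\ge1/3$ and the same bound holds. Thus $k_*(t)\ge1/(Ct\sqrt L)$, and $\int_u^{2u}k_*^2\ge1/(CLu)$, as required.

\section{Multiple alternatives}\label{A:multi}

We prove Theorem~\ref{T:multi}. Put $m=1/\epsilon$. Constants may now depend on $N$ and $(q_{ij})$. By Eq.~\eqref{E:g}, we must show that $\Elin=\nu(g^2/2+O(1))$.

\emph{Lower bound.} If $k_i=k_j$ for some $i\ne j$, then one of these two alternatives is never reported, and the error is at least $\min_l\pi_l$. We may thus assume that the kernels are distinct.

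Condition on a history up to time $-T_1$ that ends in state $i$. Let $\zeta_j$ be the mean of $(S_i-S_j)/\|k_i-k_j\|_2$ when no further switch occurs. The error probability in that case is at least $\max_{j\ne i}\Phi(-\zeta_j)$. If the only further switch is to $j$, at lag $u$, the error probability is at least $\Phi(\zeta_j-\sqrt2\int_0^u\tilde k_j)$, where
\[
\tilde k_j=\frac{(k_j-k_i)\cdot(\mu_j-\mu_i)}{\sqrt2\,\|k_j-k_i\|_2},\qquad\|\tilde k_j\|_2\le1 .
\]
Let $J_j$ be the function $J$ for this kernel, and let $q_i=\sum_{j\ne i}q_{ij}$. Bounding the maximum below by a weighted average, we see that the conditional error is at least
\[
\e^{-C\epsilon T_1}\sum_{j\ne i}\epsilon q_{ij}\left[\frac{m\Phi(-\zeta_j)}{q_i}+J_j(\zeta_j)\right].
\]

Each bracket is at least $g^2/2-C$. For $\zeta_j\ge z$ this follows from Eq.~\eqref{E:delay}, and for $\zeta_j<0$ it follows from the first term. For $\zeta_j=z-\xi/z$ with $0\le\xi\le z^2$, Lemma~\ref{L:est}(a) and Eq.~\eqref{E:delay} bound the bracket below by $g^2/2+\e^{\xi/2}/C-g\xi/z-\eta$. Averaging over histories gives $\Elin\ge\nu(g^2/2-C)$.

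\emph{Upper bound.} Let the observer report the mean $\mu_j$ nearest to
\[
Z=\frac1{\sqrt2\,z}\int_{-\infty}^0k_*(-t)\,\d X(t).
\]
This observer is linear, with scores $S_j=\mu_j\cdot Z-|\mu_j|^2/2$. The weights in $Z$ have total mass one, and the lags in $[u,u']$ have mass $(v_*(u)-v_*(u'))/(2z)$.

Suppose that the present state is $j$, and let $l\ne j$. Given the path of $H$, the variable $z(S_j-S_l)$ is Gaussian with unit variance. Its mean is a weighted average over lags. State $j$ contributes $z$, state $l$ contributes $-z$, and by equidistance every other state contributes $0$.

Let $u_1<u_2$ be the lags of the last two switches, and put $x_n=v_*(u_n)$. The mean is always at least $-x_1$. If $l$ is not the state that preceded the last switch, the mean is at least $-(x_1+x_2)/2$.

By Eq.~\eqref{E:outer}, $\theta(-3z/4)=o(\sqrt m)$, so the event $x_2>-3z/4$ has probability $o(\epsilon)$. Outside this event, the conditional error is at most
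\[
\Phi(x_1)+N\min\{\Phi(x_1),\Phi(-z/4)\}.
\]
For $x_1\le z/4$ this is a union bound over $l$, and for $x_1>z/4$ the expression exceeds $1$.

The density of $u_1$ is at most $\nu$. Writing $\Phi(v_*)=\Phi(-z)+U(v_*)+\epsilon gw$, and using Eq.~\eqref{E:ints}, we bound the error probability by
\[
\nu\,\frac{p^2}2+N\nu\int_0^\infty\min\{U(v_*),\Phi(-z/4)\}\,\d u+O(\epsilon).
\]
The minimum is at most $\sqrt{U(v_*)\Phi(-z/4)}$. The substitution $x=v_*(u)$ then bounds the integral by $pz\sqrt{\Phi(-z/4)}=o(1)$. Since $p\le g$, the error is at most $\nu(g^2/2+C)$, which completes the proof.

\end{document}
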